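\documentclass[10pt,a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gmax}{\gamma_{\max}}
\newcommand{\nF}[1]{\|#1\|_F}
\newcommand{\nop}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\Db}{\Delta^{\mathrm{bias}}}
\newcommand{\Dv}{\Delta^{\mathrm{variance}}}
\DeclareMathOperator{\Tr}{Tr}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Averaged Least-Mean-Squares: Bias and Variance Expansions from One Conserved Quantity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D\'efossez and Bach expanded the covariance of averaged constant-step-size stochastic gradient descent for least squares, with an exponentially small remainder, for every step-size below the mean-square stability threshold. We give a short, self-contained proof under the same assumptions. We show that (a) a fixed linear combination of three second moments grows by the same amount at every iteration, which yields the bias and variance expansions together, without unrolling the algorithm or summing any series; (b) the remainder bounds need no factor of the dimension; (c) the $1/n^2$ coefficient of the variance expansion is incorrect as originally stated. We give a counterexample to that coefficient and prove the expansion with the right one. The leading terms are unchanged.
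\end{abstract}

\section{Introduction}

For least-squares regression, stochastic gradient descent (SGD) with a constant step-size and averaged iterates converges at rate $O(1/n)$ \citep{bach13}. \citet{db14} refined this rate into an expansion of the whole covariance matrix of the average. It has a \emph{bias} term of order $1/(\gamma^2n^2)$, caused by the starting point, and a \emph{variance} term of order $1/n$, caused by the noise.

Their proof writes the iterates as sums of products of random matrices. It then evaluates nested sums over time, once for the bias and once for the variance, and extracts four remainders. A separate chain of four auxiliary lemmas, including a Schur complement computation, shows that the operators involved are contractions.

The sums can be avoided. The iterate and its running sum have three joint second moments, each of which obeys a one-line recursion. Adding the three recursions with suitable weights cancels everything except a constant. Two of the moments converge exponentially fast, and this determines the third, which is the one we want.

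The paper contains the following:
\begin{itemize}
\item[--] Section~\ref{sec:main} states the resulting identity, \eqref{eq:key}. Section~\ref{sec:step} recovers the contraction bounds on the full range of step-sizes, with a known positivity argument in place of the four lemmas.
\item[--] Sections~\ref{sec:bias} and~\ref{sec:var} give the two expansions, with explicit remainders. They are two substitutions into a single formula.
\item[--] Section~\ref{sec:compare} shows that Theorem~2 of \citet{db14} is false as printed, because part of its $1/n^2$ term is missing. Our Theorem~\ref{thm:var} is the corrected statement, with the same hypotheses and the same order of remainder.
\end{itemize}
The proofs are in the Appendix. They use only independence and the spectral theorem, together with elementary inequalities.

\subsection{Problem setup}
\label{sec:setup}

Let $(X,Y)$ be a square-integrable random pair in $\R^d\times\R$. Suppose that $H=\E[XX^\top]$ has smallest eigenvalue $\mu>0$. The risk $f(w)=\E[(X^\top w-Y)^2]$ then has a unique minimizer $w^*$, and the residual $\eps=Y-X^\top w^*$ satisfies $\E[\eps X]=0$. We assume that $\E\|X\|^4$ and $\E[\eps^2\|X\|^2]$ are finite, which is needed for the statements to make sense. The inputs may be unbounded, and $\eps$ may depend on $X$.

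\textbf{The algorithm.} Fix $w_0\in\R^d$ and $\gamma>0$. Given independent copies $(X_n,Y_n)_{n\ge1}$ of $(X,Y)$, SGD computes $w_n=w_{n-1}-\gamma(X_n^\top w_{n-1}-Y_n)X_n$. The error $\eta_n=w_n-w^*$ and its average are given by
\begin{equation}\label{eq:lms}
\eta_n=(I-\gamma X_nX_n^\top)\eta_{n-1}+\gamma\eps_nX_n,
\qquad
\bar\eta_n=\frac1n\sum_{k=0}^{n-1}\eta_k .
\end{equation}
Here $n$ counts the averaged iterates, as in the proofs of \citet{db14}. By independence and induction, every $\eta_n$ is square-integrable. We study the \emph{covariance matrix} $\E[\bar\eta_n\bar\eta_n^\top]$, which gives the expected excess risk $\Tr(H\,\E[\bar\eta_n\bar\eta_n^\top])$. Throughout,
\[
E_0=\eta_0\eta_0^\top,\qquad \Sigma_0=\E[\eps^2XX^\top],\qquad Q=I-\gamma H .
\]

\subsection{Related work}

\textbf{Exact expansions.} The statements, the operator $T$ and the threshold $\gmax$ come from \citet{db14}; we always refer to the arXiv version. The closest alternative proof we know is that of \citet{ddb20}. They treat general strongly convex objectives through an invariant distribution, convergence in Wasserstein distance and four Poisson equations, and specialize to least squares in their Corollary~6, under stronger assumptions than ours. Their expansion also reaches order $1/n^2$, so we claim no priority for the form of the corrected coefficient. More recently, \citet[Lemma~5.1]{zlg26} derived exact covariance identities for tail averages by unrolling the recursion around its mean dynamics.

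\textbf{Simplified analyses.} \citet{jain17} and, for Gaussian inputs, \citet{meterez25} give short proofs of upper bounds on the risk. Both restrict the step-size further and bound the double sum over time from above, so they do not give the expansions considered here. The recursion for $\E[\eta_n\eta_n^\top]$ and its fixed point are standard, and appear in this form in \citet{jain17}.

\textbf{Tracking the iterate and its average together.} This idea was used for decreasing step-sizes by \citet{kt04} and \citet{gp17}. Our contribution is the observation that, for a constant step-size, the three moment recursions have an explicit conserved quantity from which the expansions follow. It is a second-moment counterpart of the martingale decomposition behind the analysis of averaging \citep{pj92}. One may also view it as the explicit solution of one Poisson equation for the pair formed by the iterate and its running sum.

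\textbf{Mean-square stability.} \citet{mm24} proved that the top eigenvalue of a sum of Kronecker squares of symmetric matrices is dominant, and deduced the exact stability threshold of SGD. Lemma~\ref{lem:rho} rests on the same fact. We reprove it by the classical Perron--Frobenius device of taking absolute values, and claim no novelty for that step.

\section{Linear algebra prerequisites}
\label{sec:algebra}

Let $\Sym$ be the space of symmetric $d\times d$ matrices, with inner product $\langle A,A'\rangle=\Tr(AA')$. We write $\nF{\cdot}$ for the Frobenius norm and $\nop{\cdot}$ for the operator norm of a linear map on $\R^d$ or on $\Sym$. Recall that $\nF{GA}\le\nop{G}\nF{A}$ for all square matrices $G$ and $A$.

The expansions involve three self-adjoint operators on $\Sym$:
\begin{align*}
TA&=HA+AH-\gamma\,\E[(X^\top AX)XX^\top],\\
KA&=H^{-1}A+AH^{-1}-\gamma A,\\
JA&=H^{-2}QA+AQH^{-2}.
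\end{align*}
In the notation of \citet{db14}, where $H_L$ and $H_R$ are left and right multiplication by $H$, we have $K=H_L^{-1}+H_R^{-1}-\gamma I$. Expanding the product shows that
\begin{equation}\label{eq:BAB}
(I-\gamma T)A=\E[BAB],\qquad\text{where } B=I-\gamma XX^\top .
\end{equation}
Let $\mu_T$ be the smallest eigenvalue of $T$, and set
\[
\rho_T=\nop{I-\gamma T},\qquad \rho_H=\nop{Q},\qquad \rho=\max(\rho_T,\rho_H).
\]
If $(e_i)$ is an orthonormal eigenbasis of $H$ with eigenvalues $\lambda_i$, then $K$ has eigenvectors $e_ie_j^\top+e_je_i^\top$ with eigenvalues $1/\lambda_i+1/\lambda_j-\gamma$. These lie in $(0,2/\mu-\gamma]$ when $\gamma\Tr H<2$. If in addition $\mu_T>0$, then
\begin{equation}\label{eq:kappa}
\nop{KT^{-1}}\le\kappa:=\frac1{\mu_T}\Big(\frac2\mu-\gamma\Big).
\end{equation}

\section{Main results}
\label{sec:main}

We write $\Db$ for the covariance matrix when $\eps=0$, and $\Dv$ for the covariance matrix when $\eta_0=0$. To compute both, let $s_n=\gamma(\eta_0+\dots+\eta_{n-1})$, with $s_0=0$, and consider
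\[
C_n=\E[\eta_n\eta_n^\top],\qquad
U_n=\E[\eta_ns_n^\top],\qquad
V_n=\E[s_ns_n^\top]=\gamma^2n^2\,\E[\bar\eta_n\bar\eta_n^\top].
\]
In both cases, and for every step-size in the range described below, we prove that
\begin{equation}\label{eq:key}
\boxed{\;V_n+H^{-1}U_n+U_n^\top H^{-1}+KT^{-1}C_n=KT^{-1}\big(E_0+n\gamma^2\Sigma_0\big).\;}
\end{equation}
The two theorems follow on replacing $C_n$ and $U_n$ by their limits.

\subsection{Admissible step-sizes}
\label{sec:step}

Let $\gmax$ be the supremum of the step-sizes for which $T$ is positive definite. Since $\langle A,TA\rangle=2\Tr(AHA)-\gamma\,\E[(X^\top AX)^2]$, we have
\begin{equation}\label{eq:gmax}
\frac2{\gmax}=\max_{A\in\Sym\setminus\{0\}}\frac{\E[(X^\top AX)^2]}{\Tr(AHA)} .
\end{equation}

\begin{lemma}\label{lem:rho}
We have $\gmax\le2/\Tr H$. If $0<\gamma<\gmax$, then $\mu_T\ge2\mu(1-\gamma/\gmax)>0$ and
\begin{equation}\label{eq:rho}
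\rho\le\max\Big(|1-\gamma\mu|,\ 1-2\gamma\mu\Big(1-\frac{\gamma}{\gmax}\Big)\Big)<1 .
\end{equation}
If $\gamma>\gmax$, then $\rho>1$.
\end{lemma}

For $d\ge2$ and $\gamma<\gmax$ we have $\gamma\mu<1$. The maximum in \eqref{eq:rho} is then $1-\gamma\mu$ if $\gamma\le\gmax/2$, and is the second entry otherwise. This covers every case of Lemma~1 of \citet{db14}. The lemma also shows that \eqref{eq:kappa} holds for all $0<\gamma<\gmax$.

\subsection{Bias term}
\label{sec:bias}

\begin{thm}[Expansion of the bias term]\label{thm:bias}
Suppose that $0<\gamma<\gmax$ and $\eps=0$ almost surely. Then
\[
\Db=\frac1{\gamma^2n^2}KT^{-1}E_0+O\Big(\frac{\rho^n}{n}\Big).
\]
For every $n\ge1$, the Frobenius norm of the remainder is at most
\[
\frac{\rho^n\nF{E_0}}{\gamma n}\Big(\frac2\mu+\frac{\kappa}{\gamma n}\Big).
\]
\end{thm}

This is Theorem~1 of \citet{db14}. The bound on the remainder is theirs divided by $d$.

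\subsection{Variance term}
\label{sec:var}

\begin{thm}[Expansion of the variance term]\label{thm:var}
Suppose that $0<\gamma<\gmax$ and $\eta_0=0$. Then
\[
\Dv=\frac1nKT^{-1}\Sigma_0-\frac1{\gamma n^2}\big(KT^{-1}+J\big)T^{-1}\Sigma_0+O\Big(\frac{\rho^n}{n}\Big).
\]
For every $n\ge1$, the Frobenius norm of the remainder is at most
\[
\frac{\rho^n\nF{\Sigma_0}}{\mu_T\,n}\Big(\frac2\mu+\frac{\kappa+2/\mu^2}{\gamma n}\Big).
\]
\end{thm}

\subsection{Comparing with the original statements}
\label{sec:compare}

Theorem~2 of \citet{db14} has the same first term as ours, but its second term is
\begin{equation}\label{eq:printed}
-\frac1{\gamma n^2}K(I-\gamma T)T^{-2}\Sigma_0 .
\end{equation}
Our second term equals \eqref{eq:printed} minus $(J+\gamma K)T^{-1}\Sigma_0/(\gamma n^2)$. The following example, computed independently of our proof, shows that the change is necessary.

\textbf{A counterexample.} Take $d=1$, $X=1$, $Y$ uniform on $\{-1,1\}$, $w_0=w^*=0$ and $\gamma=1/2$. Then $\gmax=2$, $K=T=3/2$, $J=\Sigma_0=1$ and $\rho=1/2$. The recursion is $\eta_n=(\eta_{n-1}+Y_n)/2$, so $n\bar\eta_n=\sum_{k=1}^{n-1}(1-2^{-k})Y_{n-k}$ and
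\[
n^2\Dv=\sum_{k=1}^{n-1}(1-2^{-k})^2=n-\frac83+4\cdot2^{-n}-\frac43\cdot4^{-n}.
\]
Theorem~\ref{thm:var} gives the constant $-8/3$, whereas \eqref{eq:printed} gives $-1/3$. Averaging $\eta_0,\dots,\eta_n$ instead does not remove the discrepancy, since the coefficient of $1/n^2$ then becomes $-11/3$.

\textbf{Origin of the missing terms.} In the original proof, the powers $Q^{n-j}$ multiply $I-(I-\gamma T)^j$, and only their products with $(I-\gamma T)^j$ are accounted for. Their products with $I$ are not small for $j$ near $n$, and they produce $J$. The part $\gamma K$ arises because $n-1$ equal summands are counted as $n$.

\textbf{Small step-sizes.} As $\gamma\to0$, the operator $KT^{-1}$ tends to $(H_L^{-1}+H_R^{-1})(H_L+H_R)^{-1}=H_L^{-1}H_R^{-1}$. Hence
\[
\lim_{\gamma\to0}\lim_{n\to\infty}\gamma^2n^2\Tr(H\Db)=\eta_0^\top H^{-1}\eta_0,
\qquad
\lim_{\gamma\to0}\lim_{n\to\infty}n\Tr(H\Dv)=\E[\eps^2X^\top H^{-1}X].
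\]
The sampling distributions proposed by \citet{db14} are derived from these two limits and from $\gmax$, so the correction does not affect them.

\section{Conclusion}

The bias and variance expansions of averaged least-mean-squares both follow from \eqref{eq:key}, which is checked on a single step of the algorithm. The argument covers every $\gamma<\gmax$, with unbounded inputs and misspecified noise. It also explains the corrected coefficient: the term containing $J$ comes from the correlation $U_n$ between the current iterate and the sum of the earlier ones, which in general has a nonzero limit when there is noise.

The method relies on the second moments obeying a closed system of recursions. For non-quadratic losses this fails in general, and the tools of \citet{ddb20} remain the appropriate ones.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

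We first prove Lemma~\ref{lem:rho}, then the identity \eqref{eq:key}, and then the two theorems.

\subsection*{Proof of Lemma 1}

\textbf{The smallest eigenvalue of $T$.} By \eqref{eq:gmax}, we have $\langle A,TA\rangle\ge2(1-\gamma/\gmax)\Tr(AHA)$ for all $A\in\Sym$, with equality at a maximizer. If $\gamma>\gmax$, this gives $\mu_T<0$ and $\rho\ge1-\gamma\mu_T>1$. From now on let $\gamma<\gmax$. Since $\Tr(AHA)\ge\mu\nF{A}^2$, we get $\mu_T\ge2\mu(1-\gamma/\gmax)$.

\textbf{The factor $\rho_T$.} Write $A\in\Sym$ as $\sum_ia_iu_iu_i^\top$ with $(u_i)$ orthonormal, and let $|A|=\sum_i|a_i|u_iu_i^\top$. By \eqref{eq:BAB},
\[
\langle A,(I-\gamma T)A\rangle=\sum_{i,j}a_ia_j\,\E\big[(u_i^\top Bu_j)^2\big].
\]
The expectations are nonnegative, and $|A|$ has the same Frobenius norm as $A$. Therefore
\[
\big|\langle A,(I-\gamma T)A\rangle\big|\le\big\langle|A|,(I-\gamma T)|A|\big\rangle\le(1-\gamma\mu_T)\nF{A}^2 .
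\]
As $T$ is self-adjoint, $\rho_T\le1-\gamma\mu_T$.

\textbf{The factor $\rho_H$.} Taking $A=I$ in \eqref{eq:gmax} and using Jensen's inequality gives $2/\gmax\ge\E\|X\|^4/\Tr H\ge\Tr H$. Thus the eigenvalues of $\gamma H$ are positive and sum to less than $2$. If $d\ge2$, they all lie in $[\gamma\mu,2-\gamma\mu]$; if $d=1$, the only one is $\gamma\mu$. In both cases $\rho_H=|1-\gamma\mu|<1$, and \eqref{eq:rho} follows. \qed

\subsection*{Proof of the theorems}

Let $0<\gamma<\gmax$, and assume that $\eps=0$ or $\eta_0=0$.

\subsubsection*{The conserved quantity}

The three moments start from $C_0=E_0$ and $U_0=V_0=0$, and satisfy
\begin{align}
C_{n+1}&=(I-\gamma T)C_n+\gamma^2\Sigma_0,\label{eq:C}\\
U_{n+1}&=Q(U_n+\gamma C_n),\label{eq:U}\\
V_{n+1}&=V_n+\gamma(U_n+U_n^\top)+\gamma^2C_n.\label{eq:V}
\end{align}
Indeed, \eqref{eq:V} follows from $s_{n+1}=s_n+\gamma\eta_n$. Given the first $n$ samples, $s_{n+1}$ is known and $\eta_{n+1}$ has mean $Q\eta_n$. This proves \eqref{eq:U}, and also that $\E\eta_n=Q^n\eta_0$. For \eqref{eq:C}, expand $\eta_{n+1}\eta_{n+1}^\top$ by \eqref{eq:lms}, and use \eqref{eq:BAB} and the independence of $\eta_n$ from the new sample. Because $\E[\eps X]=0$, each of the two cross terms has expectation $-\gamma^2\,\E[\eps\,(X^\top Q^n\eta_0)XX^\top]$, which vanishes when $\eps=0$ or $\eta_0=0$.

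Now rewrite \eqref{eq:U} and \eqref{eq:C} as
\begin{align*}
H^{-1}(U_{n+1}-U_n)&=-\gamma U_n+\gamma H^{-1}C_n-\gamma^2C_n,\\
KT^{-1}(C_{n+1}-C_n)&=-\gamma KC_n+\gamma^2KT^{-1}\Sigma_0 .
\end{align*}
Add the first line, its transpose and the second line to \eqref{eq:V}. The terms in $U_n$ cancel, so in one step the left side of \eqref{eq:key} increases by
\[
\gamma\big(H^{-1}C_n+C_nH^{-1}-\gamma C_n\big)-\gamma KC_n+\gamma^2KT^{-1}\Sigma_0=\gamma^2KT^{-1}\Sigma_0 .
\]
At $n=0$ it equals $KT^{-1}E_0$. This proves \eqref{eq:key}.

\subsubsection*{Expansion of the covariance matrix}

The recursions \eqref{eq:C} and \eqref{eq:U} have the fixed point
\[
C_\infty=\gamma T^{-1}\Sigma_0,\qquad U_\infty=H^{-1}QC_\infty .
\]
Subtract it from both recursions and put $\delta=\nF{E_0-C_\infty}$. Since $I-\gamma T$ and $Q$ have norm at most $\rho$, we get $\nF{C_n-C_\infty}\le\rho^n\delta$, and then $\nF{U_{n+1}-U_\infty}\le\rho\nF{U_n-U_\infty}+\gamma\rho^{n+1}\delta$. By induction,
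\[
\nF{U_n-U_\infty}\le\rho^n\big(\nF{U_\infty}+n\gamma\delta\big)\le\rho^n\big(\nF{C_\infty}/\mu+n\gamma\delta\big).
\]
Replace $C_n$ and $U_n$ in \eqref{eq:key} by $C_\infty$ and $U_\infty$, and note that $H^{-1}U_\infty+U_\infty^\top H^{-1}=JC_\infty$. By \eqref{eq:kappa}, the error made is at most $\frac2\mu\nF{U_n-U_\infty}+\kappa\nF{C_n-C_\infty}$. Hence
\begin{equation}\label{eq:master}
\big\|V_n-KT^{-1}\big(E_0-C_\infty+n\gamma^2\Sigma_0\big)+JC_\infty\big\|_F
\le\rho^n\Big[\Big(\frac{2\gamma n}\mu+\kappa\Big)\delta+\frac2{\mu^2}\nF{C_\infty}\Big].
\end{equation}

\subsubsection*{Proof for the bias term}

If $\eps=0$, then $\Sigma_0=C_\infty=0$ and $\delta=\nF{E_0}$. Dividing \eqref{eq:master} by $\gamma^2n^2$ gives Theorem~\ref{thm:bias}. \qed

\subsubsection*{Proof for the variance term}

If $\eta_0=0$, then $E_0=0$ and $\delta=\nF{C_\infty}\le\gamma\nF{\Sigma_0}/\mu_T$. Substituting $C_\infty=\gamma T^{-1}\Sigma_0$ in \eqref{eq:master} and dividing by $\gamma^2n^2$ gives Theorem~\ref{thm:var}. \qed

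\end{document}
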